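\documentclass{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\title{Sharp Length--Accuracy Rates for Nearest-Point Curve Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Curve-based reductions approximate a scalar response on a Riemannian $n$-manifold by a function of the nearest point on a curve. A covering argument, recently used to motivate Riemannian active subspaces, reaches accuracy $\epsilon$ for Lipschitz responses with a space-filling curve of length of order $\epsilon^{1-n}$. Here the length actually required is studied, for $L^2$ error and unrestricted functions along the curve. At negligible cost in length, a curve can record the direction from which it is approached, so a length-constrained reduction effectively retains $n-1$ coordinates. On the unit hypersphere with uniform measure, the worst-case error over $1$-Lipschitz responses at length $L$ is
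$$
n^{-3/2}\big((2+L)^{2/(n-1)}-1\big)^{-1/2}
$$
up to absolute constant factors, for all $n\geq2$ and $L>0$. Arbitrarily short curves therefore reach error of order $1/n$, and exponential length becomes necessary only at error of order $n^{-3/2}$. On any fixed closed connected manifold, length of order $\epsilon^{(1-n)/2}$ suffices for a $C^2$ response. That order is necessary for every Morse function when the sampling density is bounded below.
\end{abstract}

\maketitle

\section{Introduction}
A response depending on many parameters is easiest to interpret when it can be plotted against one coordinate. Active subspaces \cite{Constantine} take that coordinate along a line, and Grey's extension to Riemannian manifolds \cite{Grey} takes it along a geodesic. A general curve is more expressive, and Grey argues that it is too expressive: a space-filling curve fits any continuous response, at the price of a length growing exponentially with the dimension. We ask how much of that price must be paid. We formulate curve-based reduction (section~\ref{sec:model}), recall the covering argument (section~\ref{sec:cover}), identify what a curve of bounded length can represent (section~\ref{sec:rays}), and determine the worst-case error over hyperspheres of every dimension (section~\ref{sec:sphere}). All proofs are deferred to Appendix~\ref{app:proofs}.

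\subsection{Curve-based reduction}\label{sec:model}
Throughout, $(\M,g)$ is a complete connected Riemannian manifold without boundary, of dimension $n\geq2$. The probability measure $\mu$ is absolutely continuous with respect to volume. We write $\Vert\cdot\Vert$ for the $L^2(\mu)$ norm and $\vert\cdot\vert$ for the length of a vector. A \textit{curve} is a rectifiable map $\gamma:[0,1]\to\M$, possibly constant, and $\gamma$ also denotes its image.

Let $K\subset\M$ be a nonempty compact set of volume zero, such as a curve. Almost every $x$ has a unique nearest point $\pi_K(x)\in K$. For a response $f\in L^2(\mu)$ define
\begin{equation}\label{eq:def}
\Err(f,K)=\inf_h\Vert f-h\circ\pi_K\Vert,\qquad E_L(f)=\inf_{\len\gamma\leq L}\Err(f,\gamma),
\end{equation}
where the \textit{profile} $h$ ranges over Borel functions. Thus $E_L(f)$ is the best accuracy available within a length budget $L$. Both the curve and the profile may depend on $f$, and the curve may lie anywhere in $\M$.

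\subsection{Related work}
The closest work is \cite[Remark 9 and Appendix B]{Grey}, which analyzes nearest-point reduction as a model for nonlinear methods such as active manifolds \cite{Bridges} and neural active manifolds \cite{Zanoni}. That analysis gives an upper bound on \eqref{eq:def} and a lower bound on the length needed to \textit{cover} the domain. It leaves open the length needed to \textit{approximate} a response. The algorithms of \cite{Bridges,Zanoni} reach their curves along level sets or through a learned encoder, so our lower bounds do not apply to them directly.

In statistics, $h\circ\pi_\gamma$ is the nonlinear single-index or single-variable model \cite{Kereta,WuMaggioni,Saidi}, recently extended to higher-dimensional manifolds \cite{WuMaggioni2}. That literature estimates a response assumed to have this form, for a regular curve near which the data lie. Our question is how well the model approximates a general response. We know of no earlier sharp rate for it.

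The unsupervised counterpart minimizes the distance to a curve of bounded length. It appears as length-constrained principal curves \cite{Kegl} and as the average-distance problem \cite{BOS}, whose optimal distance has order $L^{-1/(n-1)}$ \cite{MT}. The covering argument inherits this exponent.

Several tools are borrowed. Bounding an error by a Poincar\'e inequality along fibers is the principle of \cite{Constantine} and of its nonlinear version \cite{Bigoni}. Decomposing volume along the rays of a distance function is standard in optimal transport \cite{Klartag}. Stability of nearest-point maps under Hausdorff convergence is studied quantitatively in \cite{CCM}. We also use the tube inequality of Hotelling and Naiman \cite{Hotelling,Naiman} and Kashin's theorem on pairs of orthonormal bases \cite{Kashin,Ball}.

\subsection{Contributions}
We establish:
\begin{itemize}
\item a \textit{relaxation identity}: for every $L>0$, the value $E_L(f)$ is unchanged if the profile is also given the direction of the geodesic from the curve to $x$ (Thm.~\ref{thm:relax}). In Euclidean space and on hyperspheres, arbitrarily short curves consequently match, in the limit, every active subspace or geodesic submanifold of dimension below $n$ (Cor.~\ref{cor:AS});
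\item the \textit{sharp exponent for smooth responses}: on a fixed closed manifold, $E_L(f)=\mathcal{O}(L^{-2/(n-1)})$ for $f\in C^2$. A matching lower bound holds for every Morse function when $\mu$ has density bounded below (Thm.~\ref{thm:smooth});
\item the \textit{worst-case error over hyperspheres}, for uniform measure and $1$-Lipschitz responses, up to constants independent of both dimension and length (Thm.~\ref{thm:sphere}). The lower bound constructs one response that is hard for all curves of the given length (Prop.~\ref{prop:converse}).
\end{itemize}

\subsection{The covering argument}\label{sec:cover}
If $\gamma$ passes within $\tau$ of every point of a compact domain, the profile $h=f$ reproduces a $1$-Lipschitz response to accuracy $\tau$. The shortest such curves have length of order $\tau^{1-n}$ \cite[Appendix B]{Grey}. Hence
\begin{equation}\label{eq:cover}
E_L(f)\leq C\,L^{-1/(n-1)}
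\end{equation}
for large $L$, with $C$ depending on the domain.

To exclude these curves, \cite{Grey} retains only geodesics through a central point $p_0$. They are ordered by the eigenvalues $\lambda_1\geq\dots\geq\lambda_n$ of
$$
G_0=\int\mathcal{P}_x[\nabla f]\otimes\mathcal{P}_x[\nabla f]\,d\mu(x),
$$
where $\mathcal{P}_x$ is radial parallel transport to $p_0$. Since transport preserves length, $\tr G_0=\int\vert\nabla f\vert^2d\mu$ for every center.

\subsection{Problem statement}
The bound \eqref{eq:cover} adapts neither the curve to the response nor the profile to the curve.

\begin{problem}
Determine how far \eqref{eq:cover} can be improved, in its exponent and in its dependence on $n$. Decide whether small error along a short curve is evidence of one-dimensional structure.
\end{problem}

\section{A view along rays}\label{sec:rays}
The fibers of $\pi_K$ are unions of geodesic segments issuing from $K$. These segments govern both our upper and our lower bounds. The facts about distance functions used below are stated in Appendix~\ref{app:geo}.

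\subsection{Nearest points \& rays}
Let $d_K$ be the distance to $K$. Call $x\notin K$ \textit{regular} if exactly one minimizing geodesic joins $K$ to $x$. Almost every point is regular.

\begin{definition}[Ray error]
For regular $x$, let $\nu_K(x)\in T_{\pi_K(x)}\M$ be the initial unit velocity of that geodesic, and let $u(x)=\nabla d_K(x)$ be its final velocity. The ray error is
$$
\Err^*(f,K)=\inf_H\Vert f-H\circ\nu_K\Vert,
$$
where $H$ ranges over Borel functions on the unit tangent bundle.
\end{definition}

The vector $\nu_K(x)$ determines its base point, so $\Err^*\leq\Err$. Since $x=\exp(d_K(x)\nu_K(x))$, a function of $\nu_K$ loses only the single coordinate $d_K$.

\begin{lemma}[Semicontinuity]\label{lem:usc}
Let $K_j,K$ be nonempty compact sets of volume zero with $K_j\to K$ in Hausdorff distance. For every $f\in L^2(\mu)$,
$$
\limsup_j\Err(f,K_j)\leq\Err(f,K),\qquad\limsup_j\Err^*(f,K_j)\leq\Err^*(f,K).
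$$
\end{lemma}

Upper bounds may therefore be sought among geodesic polygons, and lower bounds may be proved for finite subsets of a curve.

\subsection{Relaxation}
Once the curve is optimized, the two errors coincide.

\begin{theorem}[Relaxation to rays]\label{thm:relax}
For every $f\in L^2(\mu)$ and every $L>0$,
$$
E_L(f)=\inf_{\len\gamma\leq L}\Err^*(f,\gamma).
$$
In particular, $E_L(f)\leq\Err^*(f,\{p\})$ for every $p\in\M$.
\end{theorem}

The construction attaches clusters of spikes of length $\delta^{3/2}$ at spacing $\delta$ along a polygon. For a fixed set of spike directions, the added length is $\mathcal{O}(\delta^{1/2})$. Moving along the polygon to a cluster increases the distance from $x$ by only $\mathcal{O}(\delta^2)$, while a spike pointing toward $x$ decreases it by about $\delta^{3/2}$. The nearest point thus lies on such a spike, and the profile can read off the direction.

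\subsection{Comparison with active subspaces}
The rays from a single point already suffice to reproduce the usual reductions.

\begin{corollary}\label{cor:AS}
Let $L>0$ and $f\in L^2(\mu)$.
\begin{enumerate}
\item[(i)] If $\M=S^n$ and $K$ is a nonempty compact subset of a great $(n-1)$-sphere, then $E_L(f)\leq\Err(f,K)$.
\item[(ii)] If $\M=\R^n$ and $\Pi$ is an orthogonal projection of rank $n-1$, then $E_L(f)\leq\inf_h\Vert f-h\circ\Pi\Vert$. If also $\mu$ is standard Gaussian and $f\in H^1(\mu)$, then $E_L(f)^2\leq\lambda_n$.
\end{enumerate}
\end{corollary}

Part (i) covers the closure of every active $r$-submanifold of \cite{Grey} on the sphere with $r<n$. In part (ii), the usual bound $\lambda_2+\dots+\lambda_n$ for a one-dimensional reduction is replaced by its last term. The curves used in (ii) lie far from the origin.

\subsection{Smooth responses}
For smooth responses, the curve can be aligned with the gradient so that every ray is nearly tangent to a level set. This doubles the exponent in \eqref{eq:cover}.

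\begin{theorem}[Sharp exponent]\label{thm:smooth}
Let $\M$ be closed and $f\in C^2(\M)$.
\begin{enumerate}
\item[(i)] There are $C,L_0$ depending only on $(\M,g)$ such that, for $L\geq L_0$, some curve of length at most $L$ satisfies
$$
\vert f(x)-f(p)\vert\leq C\,\Vert\Hess f\Vert_\infty\,L^{-2/(n-1)}
$$
for every $x\in\M$ and every nearest point $p$ of the curve to $x$.
\item[(ii)] Suppose $\Hess f$ is definite at some point, near which the density of $\mu$ is bounded below by a positive constant. Then $E_L(f)\geq c\,L^{-2/(n-1)}$ for all large $L$, with $c>0$ depending on $f,\mu,\M$.
\end{enumerate}
\end{theorem}

\begin{remark}[Saturation]
A Morse function on a closed manifold has definite Hessian at its maximum. If the density of $\mu$ is bounded below, accuracy $\epsilon$ for such a response costs length of order exactly $\epsilon^{(1-n)/2}$, the square root of the covering length. Further smoothness, even analyticity, brings no improvement.
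\end{remark}

\section{Curves over the hypersphere}\label{sec:sphere}
In this section $\M=S^n\subset\R^{n+1}$ and $\mu$ is uniform. All constants are absolute.

\subsection{The length--accuracy law}
Set
\begin{equation}\label{eq:rate}
\epsilon_n(L)=n^{-3/2}\Big((2+L)^{2/(n-1)}-1\Big)^{-1/2}.
\end{equation}

\begin{theorem}[Worst-case error]\label{thm:sphere}
There are absolute constants $c,C>0$ such that, for every $n\geq2$ and $L>0$:
\begin{enumerate}
\item[(i)] every $f\in H^1(S^n)$ satisfies
$$
E_L(f)\leq\min\{1/n,\;C\epsilon_n(L)\}\,\sqrt{\tr G_0};
$$
\item[(ii)] some smooth $1$-Lipschitz $f$, depending on $n$ and $L$, satisfies $E_L(f)\geq c\,\epsilon_n(L)$.
\end{enumerate}
\end{theorem}

Writing $\asymp$ for equality up to absolute factors, the theorem gives
$$
\sup_{\mathrm{Lip}(f)\leq1}E_L(f)\asymp
\begin{cases}
\dfrac{1}{n\sqrt{\log(2+L)}}, & \log(2+L)\leq n,\\[2ex]
n^{-3/2}\,L^{-1/(n-1)}, & \log(2+L)\geq n.
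\end{cases}
$$
Equivalently, $E_L(f)\leq\epsilon$ for all $1$-Lipschitz responses requires
$$
2+L\geq\Big(1+\frac{c^2}{n^3\epsilon^2}\Big)^{(n-1)/2},
$$
and the same inequality with $C$ in place of $c$ suffices.

\begin{remark}[Where the curse of dimensionality begins]
The exponent of \eqref{eq:cover} is optimal for the Lipschitz class, but covering greatly overstates the cost in high dimension. By \eqref{eq:tube} below, a curve passing within $1/n$ of every point has length at least $n^{n-1}$. Yet $E_L(f)\leq1/n$ for every $1$-Lipschitz $f$ and every $L>0$. Length exponential in $n$ becomes necessary only at accuracy of order $n^{-3/2}$. Concentration of measure alone does not explain this: constant profiles have worst-case error of order $n^{-1/2}$.
\end{remark}

\subsection{A converse to the covering argument}
The lower bound uses only the fact that most points lie well away from a short curve. It holds for any compact null set with that property.

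\begin{proposition}\label{prop:converse}
Let $n\geq2$ and $0<\tau<\pi/2$ with $\tan\tau\leq\sqrt n$. There is a smooth $1$-Lipschitz $f$ on $S^n$ such that
$$
\Err(f,K)\geq c\,n^{-3/2}\tan\tau
$$
for every nonempty compact null set $K$ with $\mu\{\tau<d_K<\pi-\tau\}>1/2$. Here $c>0$ is absolute.
\end{proposition}

The difficulty is that $K$ is chosen after $f$, and Thm.~\ref{thm:smooth} shows that such adaptation can be very effective. Two lemmas overcome it. The first says that if $f$ is well approximated, then its whole gradient is nearly unchanged by a short move along the rays. We regard spherical gradients as vectors in $\R^{n+1}$ and write $\Delta$ for the spherical Laplacian.

\begin{lemma}[Ray-shift inequality]\label{lem:shift}
Let $P\subset S^n$ be finite and nonempty, $0<\sigma\leq n^{-1/2}$, and $0<s\leq\sigma/10$. Put
$$
A=\{n\sigma\vert\cot d_P\vert\leq1\},\qquad\Phi_s(x)=\cos(s)\,x-\sin(s)\,\nabla d_P(x).
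$$
Every smooth $1$-Lipschitz $f$ satisfies
$$
\int_A\vert\nabla f-(\nabla f)\circ\Phi_s\vert^2\,d\mu\leq6\,\Vert\Delta f\Vert\,\Err(f,P)+40\,\frac{s}{\sigma}.
$$
\end{lemma}

The second supplies a response whose gradient changes in every direction, although its Laplacian has norm only of order $\sqrt n/s$.

\begin{lemma}[A response with no slow direction]\label{lem:hard}
There are absolute constants $c_1\in(0,1)$ and $C_1$ with the following property. For $n\geq2$ and $0<s_0\leq c_1$, there exist a smooth $1$-Lipschitz $f$ on $S^n$, scales $s_1,\dots,s_4\in(0,s_0]$, and a set $\mathcal{G}$ with $\mu(\mathcal{G})\geq3/4$, such that $\Vert\Delta f\Vert\leq C_1\sqrt n/s_0$ and
$$
\max_{1\leq j\leq4}\big\vert\nabla f(x)-\nabla f(\cos(s_j)\,x-\sin(s_j)\,u)\big\vert\geq c_1
$$
for every $x\in\mathcal{G}$ and every unit $u\in T_xS^n$.
\end{lemma}

\subsection{Ambient polynomial functions}
Suppose $f$ is the restriction of a polynomial of degree at most $\ell$. Expansion in spherical harmonics gives $\tr G_0\leq\ell(\ell+n-1)\Var f$. By Thm.~\ref{thm:sphere},
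$$
E_L(f)^2\leq\frac{\ell(\ell+n-1)}{n^2}\,\Var f\qquad\text{for every }L>0.
$$
For fixed degree, arbitrarily short curves explain all but a fraction $\mathcal{O}(1/n)$ of the variance.

For example, take $f(y,z)=\vert y\vert^2-\vert z\vert^2$ on the unit sphere of $\R^m\times\R^m$. Its ambient gradient outer product is invariant under rotations of either factor and under their exchange. It is therefore a multiple of the identity, and no ambient direction is preferred. Nevertheless, for large $m$, a curve of any prescribed positive length fits $f$ almost perfectly.

\section{Conclusions}
The covering bound of \cite{Grey} improves in two ways, and both improvements are sharp up to constants. For $C^2$ responses on closed manifolds its exponent doubles. For Lipschitz responses on the uniform hypersphere its exponent stands, but the worst-case error is \eqref{eq:rate}, which is already of order $1/n$ as $L\to0$.

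These results strengthen the case made in \cite{Grey} for restricting the admissible curves. A small error can fail to indicate one-dimensional structure even when the curve is short, because length does not control how many directions a curve distinguishes.

\textit{Outlook.} The curves of Thm.~\ref{thm:relax} turn very often and carry rapidly varying profiles. We have not determined the rates when the total curvature of the curve or the Lipschitz constant of the profile is also bounded. Our lower bounds remain valid under either restriction.

\appendix
\section{Distance-function background}\label{app:geo}
The following facts are standard; see \cite{MM,Petersen}.

\subsection{Regular points}
Off $K$, the function $d_K$ is locally semiconcave, and it is differentiable exactly at the regular points. Every interior point of a minimizing geodesic from $K$ is regular, with the same initial velocity.

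\subsection{First variation}
Let $\psi=d(x,\cdot)$, and let $\nu\in T_p\M$ be the initial unit velocity of a minimizing geodesic from $p\neq x$ to $x$. Then
\begin{equation}\label{eq:super}
\psi(\exp_pw)\leq\psi(p)-\langle\nu,w\rangle+\mathcal{O}(\vert w\vert^2).
\end{equation}
If that geodesic is unique, $\psi$ is differentiable at $p$. A semiconcave function is strictly differentiable wherever it is differentiable. So if unit vectors $v_j\in T_{p_j}\M$ converge to $v\in T_p\M$ and $0<t_j\to0$, then
\begin{equation}\label{eq:strict}
\psi(\exp_{p_j}t_jv_j)=\psi(p_j)-t_j\big(\langle\nu,v\rangle+o(1)\big).
\end{equation}

\subsection{Volume comparison}
On a closed manifold, balls of radius $\tau\leq1$ have volume comparable to $\tau^n$. Let $J(t,v)\,dt\,dv$ be the volume element in polar coordinates about any point. Bishop's comparison gives $c_\M>0$ such that, before the cut locus,
\begin{equation}\label{eq:bishop}
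J(t',v)\geq c_\M J(t,v)\qquad\text{for }t/3\leq t'\leq t.
\end{equation}

\section{Hypersphere identities}\label{app:sphere}

\subsection{Volume elements and marginals}
At distance $t$ from a point of $S^n$, the volume element has radial factor $\sin^{n-1}t$. At distance $t<\pi/2$ from a great circle, the factor is $\cos t\,\sin^{n-2}t$. The first nonzero eigenvalue of $-\Delta$ is $n$.

For a unit vector $b$, the coordinate $t=\langle b,x\rangle$ has second moment $1/(n+1)$. Its density is proportional to $(1-t^2)^{(n-2)/2}$, is unimodal, and is at most $\sqrt{n+1}$. Moreover,
\begin{equation}\label{eq:zonal}
\Delta[\varphi(t)]=(1-t^2)\varphi''(t)-nt\varphi'(t).
\end{equation}
If $y$ consists of $m+1$ coordinates of $x$, with $2\leq m<n$, then $\vert y\vert^2$ has the $\mathrm{Beta}(\frac{m+1}2,\frac{n-m}2)$ law. Hence
\begin{equation}\label{eq:beta}
\int\vert y\vert^{-2}d\mu=\frac{n-1}{m-1}.
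\end{equation}

\subsection{Tubes}
Let $0<\tau<\pi/2$. The $\tau$-tube about a great circle has measure $\sin^{n-1}\tau$. It contains two antipodal caps of radius $\tau$, so each cap has measure at most $\frac12\sin^{n-1}\tau$. A curve of length at most $L$ satisfies the following form of the Hotelling--Naiman inequality \cite{Hotelling,Naiman}:
\begin{equation}\label{eq:tube}
\mu\{d_\gamma\leq\tau\}\leq\Big(\frac{L}{2\pi}+\frac12\Big)\sin^{n-1}\tau.
\end{equation}
Indeed, the tube about a geodesic edge of length $\ell$ is covered by two half-caps and a region of measure $\frac{\ell}{2\pi}\sin^{n-1}\tau$. Along a polygon, the full cap about the start of each new edge has already been counted. This proves \eqref{eq:tube} for polygons, and inscribed polygons give the general case.

\subsection{Dense polygons}\label{app:dense}
For $m\geq2$ and $0<r\leq1$, some geodesic polygon of length at most $(160/r)^{m-1}$ passes within $r$ of every point of $S^m$.

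To see this, take a maximal $r$-separated set. Concavity of the sine shows that a cap of radius $r/2$ has measure at least $(r/2\pi)^m$, so the set has at most $(2\pi/r)^m$ points. Joining points at distance at most $2r$ gives a connected graph. Traversing a spanning tree twice costs at most $4r(2\pi/r)^m\leq(160/r)^{m-1}$.

\subsection{Kashin's theorem}\label{app:kashin}
There is an absolute $c_K\in(0,1]$ such that every $\R^m$ has orthonormal bases $\mathcal{B},\mathcal{B}'$ with
$$
\max\Big\{\sum_{b\in\mathcal{B}}\vert\langle b,v\rangle\vert,\ \sum_{b\in\mathcal{B}'}\vert\langle b,v\rangle\vert\Big\}\geq c_K\sqrt m\,\vert v\vert\qquad\text{for all }v\in\R^m.
$$
See \cite{Kashin} or \cite[Lecture 4]{Ball}.

\section{Proofs}\label{app:proofs}
The proofs follow the order of the statements. Lemmas~\ref{lem:shift} and~\ref{lem:hard}, proved last, use none of the other numbered results.

\begin{proof}[Proof of Lemma~\ref{lem:usc}]
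Almost every $x$ is regular for $K$ and all $K_j$. Any subsequential limit of the minimizing geodesics from $K_j$ to $x$ is a minimizing geodesic from $K$ to $x$. Hence $\nu_{K_j}(x)\to\nu_K(x)$ and $\pi_{K_j}(x)\to\pi_K(x)$.

Bounded continuous functions are dense in $L^2$ of the image measures of $\mu$ under $\pi_K$ and $\nu_K$. The infima defining $\Err(f,K)$ and $\Err^*(f,K)$ may therefore be restricted to them. For each such profile, dominated convergence applies.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:relax}]
One inequality is $\Err^*\leq\Err$. For the other, note that every curve of length at most $L$ is a Hausdorff limit of geodesic polygons of length less than $L$; a point counts as a polygon. By Lemma~\ref{lem:usc}, it suffices to prove
$$
E_L(f)\leq\Vert f-H\circ\nu_\Gamma\Vert
$$
for every such polygon $\Gamma$ and every bounded continuous $H$.

\textit{Step 1 (attach spikes).} Let $m_j$ be the size of a $1/j$-net of $S^{n-1}$. Choose $\delta_j\to0$ with $m_j\delta_j^{1/2}\to0$, and put $\rho_j=\delta_j^{3/2}$. Choose a set $P_j\subset\Gamma$ of $\mathcal{O}(1/\delta_j)$ points which contains the vertices and cuts each edge into pieces of length at most $\delta_j$.

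At each $p\in P_j$ attach the $m_j$ spikes $\{\exp_p tv:0\leq t\leq\rho_j\}$, with $v$ in a $1/j$-net of the unit sphere of $T_p\M$. Running out and back along each spike gives a curve $\Gamma_j$. The added length is $\mathcal{O}(m_j\delta_j^{1/2})$, so $\len\Gamma_j\leq L$ for large $j$. Also $\Gamma_j\to\Gamma$ in Hausdorff distance.

Enumerate the spikes. Set $h_j(q)=H(v)$, where $v$ is the initial velocity of the first spike containing $q$, and set $h_j=0$ off the spikes.

\textit{Step 2 (a spike is nearest).} Fix $x$ regular for $\Gamma$ and all $\Gamma_j$. Write $\psi=d(x,\cdot)$, $p=\pi_\Gamma(x)$, $\nu=\nu_\Gamma(x)$ and $q_j=\pi_{\Gamma_j}(x)$. Then $q_j\to p$.

If $p$ is a vertex, put $p_j'=p$. Otherwise $\nu$ is orthogonal to an edge through $p$, and we choose $p_j'\in P_j$ on that edge within arc length $\delta_j$ of $p$. In both cases \eqref{eq:super} gives
$$
\psi(p_j')\leq\psi(p)+\mathcal{O}(\delta_j^2)=\psi(p)+o(\rho_j).
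$$
There are spike directions at $p_j'$ converging to $\nu$. Applying \eqref{eq:strict} to their tips yields
\begin{equation}\label{eq:gain}
\psi(q_j)\leq\psi(p)-\rho_j(1-o(1)).
\end{equation}
In particular, $q_j\notin\Gamma$ for large $j$.

\textit{Step 3 (read the direction).} Write $q_j=\exp_{p_j}t_jv_j$, with $0<t_j\leq\rho_j$, using the first spike that contains it. Then $p_j\to p$ and $\psi(p_j)\geq\psi(p)$. Along any subsequence with $v_j\to v$, \eqref{eq:strict} gives
$$
\psi(q_j)\geq\psi(p)-t_j\big(\langle\nu,v\rangle+o(1)\big).
$$
Comparison with \eqref{eq:gain} forces $\langle\nu,v\rangle=1$. Thus $v_j\to\nu$, and $h_j(\pi_{\Gamma_j}(x))\to H(\nu_\Gamma(x))$. Dominated convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:AS}]
(i) Choose a unit vector $p$ orthogonal to $K$. The point $\pi_K(x)$ maximizes $\langle x,q\rangle$ over $q\in K$. It therefore depends only on the direction of $x-\langle x,p\rangle p$, which is $\nu_{\{p\}}(x)$. Hence $\Err^*(f,\{p\})\leq\Err(f,K)$, and Thm.~\ref{thm:relax} applies.

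(ii) Let the unit vector $w$ span the kernel of $\Pi$, and take $p=-Tw$. As $T\to\infty$,
$$
T\,\Pi\,\nu_{\{p\}}(x)=\frac{T\,\Pi x}{\vert x+Tw\vert}\longrightarrow\Pi x.
$$
Thm.~\ref{thm:relax} and dominated convergence give $E_L(f)\leq\Vert f-h\circ\Pi\Vert$ for bounded continuous $h$, and density gives it for all $h$. In the Gaussian case, let $w$ be an eigenvector for $\lambda_n$ and apply the one-dimensional Gaussian Poincar\'e inequality along $w$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:smooth}]
For (i), we may assume $f$ is nonconstant and normalize $\Vert\Hess f\Vert_\infty=1$ in operator norm. Constants in Steps 1--4 depend only on $\M$. Let $X=\nabla f$ and let $\phi_t$ be its flow. The function $\vert X\vert$ is $1$-Lipschitz. By Gr\"onwall's inequality, $\phi_t$ is $e^{\vert t\vert}$-Lipschitz and
$$
e^{-\vert t\vert}\vert X(x)\vert\leq\vert X(\phi_tx)\vert\leq e^{\vert t\vert}\vert X(x)\vert.
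$$
Write $O(x,T)=\{\phi_tx:\vert t\vert\leq T\}$ and fix $0<\tau\leq1$.

\textit{Step 1 (pack flow segments).} Choose a maximal family of points $x_i$ whose segments $O(x_i,1)$ are at mutual distances greater than $\tau$. The family is finite. Put $a_i=\vert X(x_i)\vert+\tau$ and $D_i=d(x_i,\phi_1x_i)$. Integration along the flow and Taylor's theorem give
$$
e^{-2}\vert X(x_i)\vert^2\leq f(\phi_1x_i)-f(x_i)\leq\vert X(x_i)\vert D_i+\tfrac12D_i^2.
$$
Hence $D_i\geq\vert X(x_i)\vert/10$.

The connected set $O(x_i,1)$ contains points at distances $0,\tau,\dots,\lfloor D_i/\tau\rfloor\tau$ from $x_i$. Taken over all $i$, these points are $\tau$-separated, so there are at most $C\tau^{-n}$ of them. Therefore
\begin{equation}\label{eq:pack}
\sum_ia_i\leq C\tau^{1-n}.
\end{equation}
By maximality, every $x$ satisfies $d(\phi_tx,\phi_{t'}x_i)\leq\tau$ for some $i$ and $\vert t\vert,\vert t'\vert\leq1$. Applying $\phi_{-t}$ shows that the open $3\tau$-neighborhoods $U_i$ of the segments $O(x_i,2)$ cover $\M$.

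\textit{Step 2 (bridges).} Call a $C^1$ arc $\omega$ \textit{aligned} if $\vert\dot\omega-X(\omega)\vert\leq20\tau$ throughout. Flow segments are aligned. Suppose $d(y,z)\leq6\tau$, and let $\alpha:[0,1]\to\M$ be a minimizing geodesic from $y$ to $z$. Define two bridges on $0\leq t\leq1$:
$$
t\mapsto\phi_t(\alpha(t)),\qquad t\mapsto\phi_{t-1}(\alpha(1-t)).
$$
The first is \textit{outgoing} and runs from $y$ to $\phi_1z$. The second is \textit{incoming} and runs from $\phi_{-1}z$ to $y$. Their velocities differ from $X$ by at most $6e\tau$, so both are aligned. Both have length at most $C(\vert X(y)\vert+\tau)$.

\textit{Step 3 (assemble the curve).} Let $\Gamma$ consist of the segments $O(x_i,3)$ and the following bridges.
\begin{itemize}
\item For each $i$, add an outgoing bridge at $y=\phi_3x_i$ and an incoming bridge at $y=\phi_{-3}x_i$. In each case choose $z$ within $3\tau$ of $y$ on some $O(x_j,2)$.
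\item The intersection graph of the $U_i$ is connected; choose a rooted spanning tree. For each $i$ with parent $j$, choose $y\in O(x_i,2)$ and $z\in O(x_j,2)$ with $d(y,z)\leq6\tau$, and add the outgoing bridge.
\end{itemize}
Every bridge has both ends on the segments $O(x_j,3)$, and $\Gamma$ is connected. At every point of $\Gamma$, some aligned arc in $\Gamma$ departs and some aligned arc in $\Gamma$ arrives.

At most four arcs are associated with each $i$, each of length at most $Ca_i$. A connected finite union of arcs is the image of a curve of at most twice their total length, obtained by inserting the arcs one at a time as round trips. By \eqref{eq:pack}, $\Gamma$ is the image of a curve of length at most $C_0\tau^{1-n}$.

\textit{Step 4 (estimate the error).} Let $p\in\Gamma$ be nearest to $x\notin\Gamma$, and let $\nu$ be the initial unit velocity of a minimizing geodesic from $p$ to $x$. By \eqref{eq:super}, a departing arc has $\langle\nu,\dot\omega\rangle\leq0$ at $p$, and an arriving arc has $\langle\nu,\dot\omega\rangle\geq0$. Alignment gives $\vert\langle\nu,X(p)\rangle\vert\leq20\tau$. Since $d(x,p)\leq3\tau$,
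$$
\vert f(x)-f(p)\vert\leq60\tau^2+\tfrac92\tau^2.
$$
Taking $\tau=(C_0/L)^{1/(n-1)}$ proves (i), with $L_0=C_0$.

\textit{Step 5 (the lower bound).} Constants may now depend on $f$ and $\mu$. After a change of sign, there are concentric balls $B\subset B'$ of different radii and $c_0>0$ such that $\Hess f\geq c_0g$ and $d\mu\geq c_0\,d\vol$ on $B'$.

Let $\len\gamma\leq L$ and $\tau=c'L^{-1/(n-1)}$. The set $\{d_\gamma<3\tau\}$ is covered by at most $L/\tau+1$ balls of radius $4\tau$. For small fixed $c'$ and large $L$, its volume is at most $\frac12\vol B$. For any nonempty finite $P\subset\gamma$, the set $A$ of regular points of $B$ with $d_P\geq3\tau$ thus has volume at least $\frac12\vol B$.

Let $\Phi_s$ move each $x\in A$ a distance $s$ back along its minimizing geodesic. For $s\in\{\tau,2\tau\}$ this map is injective and preserves $\pi_P$. Its Jacobian is at least $c_\M$ by \eqref{eq:bishop}, and for large $L$ the motion stays in $B'$. For any profile $h$, the residual $R=f-h\circ\pi_P$ satisfies
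$$
R-2R\circ\Phi_\tau+R\circ\Phi_{2\tau}=f-2f\circ\Phi_\tau+f\circ\Phi_{2\tau}\geq c_0\tau^2\quad\text{on }A.
$$
Taking $L^2(A,\vol)$ norms and changing variables gives $\Vert R\Vert\geq c\tau^2$. Finally let $P\to\gamma$ in Hausdorff distance and apply Lemma~\ref{lem:usc}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:sphere}]
The functional $E_L$ is $1$-Lipschitz on $L^2(\mu)$, so in (i) we may assume $f$ is smooth.

\textit{Step 1 (average over rotations).} Suppose a polygon $\Gamma$ of length at most $L$ and a weight $w\geq0$ satisfy
\begin{equation}\label{eq:weight}
\Err^*(F,\Gamma)^2\leq\int w\,\langle\nabla F,u\rangle^2\,d\mu\qquad\text{for all smooth }F,
\end{equation}
where $u=\nabla d_\Gamma$. Apply this to $F=f\circ Q$, with $Q$ a Haar-distributed orthogonal matrix. For fixed regular $x$, the pair $(Qx,Qu(x))$ is uniform on the unit tangent bundle. So $\langle\nabla F,u\rangle^2$ has mean $\tr G_0/n$. Since $\Err^*(f\circ Q,\Gamma)=\Err^*(f,Q\Gamma)$, Thm.~\ref{thm:relax} yields
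\begin{equation}\label{eq:avg}
E_L(f)^2\leq\frac{\tr G_0}{n}\int w\,d\mu.
\end{equation}

\textit{Step 2 (a point).} For $\Gamma=\{p\}$, the rays are meridians with density proportional to $\sin^{n-1}t$. The spherical Poincar\'e inequality, applied to zonal functions, shows that this density has Poincar\'e constant $1/n$. Taking $H$ to be the mean of $F$ on each meridian gives \eqref{eq:weight} with $w=1/n$. Hence $E_L(f)^2\leq\tr G_0/n^2$.

\textit{Step 3 (a polygon).} Suppose $d_\Gamma\leq\pi/2$ everywhere. We claim \eqref{eq:weight} holds with
\begin{equation}\label{eq:hardy}
w=\frac{4\tan^2d_\Gamma}{(n-1)^2}.
\end{equation}
Subdivide the image of $\Gamma$ so that edges meet only at vertices. Use polar coordinates for points whose nearest point is a vertex. For points whose nearest point is interior to an edge, use the coordinates about its great circle. The measure then decomposes along rays $\{\exp tv:0<t<T(v)\}$, where
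$$
T(v)=\sup\{t:d_\Gamma(\exp tv)=t\}\leq\pi/2.
$$
The radial density $J(t)$ is $\sin^{n-1}t$ or $\cos t\,\sin^{n-2}t$. In both cases $I(t)=\int_0^tJ$ satisfies $I(t)\leq J(t)\tan t/(n-1)$. The second case is an equality, and the first follows from $I(t)\cos t\leq\sin^nt/n$.

Put $H(v)=F(\exp T(v)v)$ and $\varphi(t)=F(\exp tv)-H(v)$. Since $I(0)=\varphi(T)=0$,
$$
\int_0^T\varphi^2J=-2\int_0^T\varphi\varphi'I\leq\frac{2}{n-1}\int_0^T\vert\varphi\vert\,\vert\varphi'\vert\tan t\;J.
$$
Cauchy--Schwarz and integration over the rays prove the claim.

\textit{Step 4 (long curves).} Suppose $L\geq160^{n-1}$. Take the polygon of Appendix~\ref{app:dense} with $m=n$ and $r=160L^{-1/(n-1)}\leq1$. Then $\tan d_\Gamma\leq2r$, so \eqref{eq:avg} and \eqref{eq:hardy} give
$$
E_L(f)^2\leq Cn^{-3}L^{-2/(n-1)}\tr G_0\leq C'\epsilon_n(L)^2\tr G_0.
$$

\textit{Step 5 (intermediate curves).} Suppose $L<160^{n-1}$, and let $\Lambda=\log(2+L)$. Then $\Lambda/(n-1)$ is bounded by an absolute constant, so $\epsilon_n(L)^2\geq c/(n^2\Lambda)$. If $L<160^2$, Step 2 suffices.

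Otherwise let $m$ be the largest integer with $160^{m-1}\leq L$. Then $3\leq m<n$ and $\Lambda\leq Cm$. Take the polygon of Appendix~\ref{app:dense} with $r=1$, inside the coordinate subsphere $S^m\subset S^n$. If $y$ denotes the first $m+1$ coordinates of $x$, then $\cos d_\Gamma(x)\geq\vert y\vert\cos1\geq\vert y\vert/2$. Equations \eqref{eq:beta}, \eqref{eq:avg} and \eqref{eq:hardy} give
$$
E_L(f)^2\leq\frac{16\tr G_0}{n(n-1)(m-1)}\leq\frac{C\tr G_0}{n^2\Lambda}.
$$
This proves (i).

\textit{Step 6 (the lower bound).} Define $\tau\in(0,\pi/2)$ by $\sin^{n-1}\tau=1/(2+L)$. Then
$$
\cot^2\tau=(2+L)^{2/(n-1)}-1\geq\frac{2\log2}{n-1}>\frac1n,\qquad n^{-3/2}\tan\tau=\epsilon_n(L).
$$
Let $\len\gamma\leq L$. The set $\{d_\gamma\geq\pi-\tau\}$ lies in a cap of radius $\tau$. Together with \eqref{eq:tube}, this gives
$$
\mu\{d_\gamma\leq\tau\}+\mu\{d_\gamma\geq\pi-\tau\}\leq\frac{1+L/(2\pi)}{2+L}<\frac12.
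$$
So Prop.~\ref{prop:converse} applies to every such curve with the same $f$, proving (ii).
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:converse}]
Put $\sigma=\tan\tau/n\leq n^{-1/2}$ and $s_0=c_1^2\sigma/1280$. Take $f$, $s_j$ and $\mathcal{G}$ from Lemma~\ref{lem:hard}. They do not depend on $K$.

Choose finite sets $P_i\subset K$ converging to $K$ in Hausdorff distance. Since $d_{P_i}\to d_K$ uniformly, $\mu\{\tau<d_{P_i}<\pi-\tau\}>1/2$ for large $i$. For $P=P_i$, the set $A$ of Lemma~\ref{lem:shift} therefore satisfies $\mu(A\cap\mathcal{G})\geq1/4$. Summing that lemma over the four scales gives
$$
\frac{c_1^2}{4}\leq24\,\Vert\Delta f\Vert\,\Err(f,P_i)+160\,\frac{s_0}{\sigma}\leq\frac{24C_1\sqrt n}{s_0}\,\Err(f,P_i)+\frac{c_1^2}{8}.
$$
Hence $\Err(f,P_i)\geq c\sigma/\sqrt n$. Lemma~\ref{lem:usc} transfers the bound to $K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
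Write $d=d_P$, $u=\nabla d$, $\Phi=\Phi_s$, $V=\nabla f$ and $\delta=s/\sigma\leq1/10$. Unmarked integrals are against $\mu$, and hypersurface area is also divided by $\vol S^n$.

\textit{Step 1 (cutoff and Jacobian).} Let
$$
\chi=\min\{1,(2-n\sigma\vert\cot d\vert)_+\},\qquad B=\{\chi>0\},
$$
with $\chi=0$ where $d\in\{0,\pi\}$. Then $\chi=1$ on $A$, and $\vert\cot d\vert\leq2/(n\sigma)$ on $B$. The Lipschitz constant of $\chi$ is at most $n\sigma+4/(n\sigma)\leq3/\sigma$.

In polar coordinates about $p=\pi_P(x)$, the map $\Phi$ replaces $d$ by $d-s$. Its differential sends $u$ to $\cos(s)\,u+\sin(s)\,x$. It multiplies the tangent vectors orthogonal to $u$ by
$$
\kappa=\frac{\sin(d-s)}{\sin d}=\cos s-\sin s\cot d.
$$
On $B$ we have $\vert\kappa-1\vert\leq s^2/2+2\delta/n\leq3\delta/n$. In particular $\kappa>0$, so $d>s$. Thus $\Phi$ preserves $\pi_P$ and is injective on the regular points of $B$. Its Jacobian is $\kappa^{n-1}\geq1-3\delta$, which gives
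\begin{equation}\label{eq:push}
\int_B\psi\circ\Phi\leq(1+5\delta)\int\psi\qquad\text{for }\psi\geq0.
\end{equation}
The same description of the differential shows that, on $B$,
\begin{equation}\label{eq:diff}
\vert d\Phi[w]-w\vert\leq\max\{s,3\delta/n\}\,\vert w\vert\leq2\delta\vert w\vert.
\end{equation}

\textit{Step 2 (Voronoi walls).} The Voronoi cells $\Omega_p$, $p\in P$, are intersections of finitely many hemispheres. On $\Omega_p$ the field $u$ equals $u_p=(\cos(d)\,x-p)/\sin d$, and $\dv u_p=(n-1)\cot d$. The cutoff vanishes near its singularities.

On the wall between $\Omega_p$ and $\Omega_q$, the jump $u_p-u_q=(q-p)/\sin d$ points along the outward normal of $\Omega_p$. The divergence theorem on each cell gives
\begin{equation}\label{eq:walls}
\sum_{\text{walls}}\int_{\text{wall}}\chi\,\vert u_p-u_q\vert=\sum_p\int_{\Omega_p}\dv(\chi u_p)\leq\frac2\sigma+\frac3\sigma=\frac5\sigma.
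\end{equation}
This bound does not depend on the number of cells.

\textit{Step 3 (integrate by parts).} Let $D=f-f\circ\Phi$, so $\vert D\vert\leq s$. For any profile $h$, the residual $R=f-h\circ\pi_P$ satisfies $D=R-R\circ\Phi$ almost everywhere on $B$. By \eqref{eq:push}, $\Vert\chi D\Vert\leq3\,\Err(f,P)$.

Spherical distance is at most $\pi/2$ times chordal distance, so $D$ jumps across a wall by at most $\frac\pi2s\vert u_p-u_q\vert$. Apply the divergence theorem to $\chi DV$ on each cell. By \eqref{eq:walls}, the wall terms total at most $8\delta$ in absolute value. The term containing $\nabla\chi$ is at most $3\delta$. Hence
$$
\int\chi\langle V,\nabla D\rangle\leq3\,\Vert\Delta f\Vert\,\Err(f,P)+11\delta,
$$
with $\nabla D$ computed within cells. On $B$, \eqref{eq:diff} gives
$$
\langle V,\nabla D\rangle=\vert V\vert^2-\langle V\circ\Phi,d\Phi[V]\rangle\geq\langle V,V-V\circ\Phi\rangle-2\delta.
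$$
Therefore
\begin{equation}\label{eq:corr}
\int\chi\langle V,V-V\circ\Phi\rangle\leq3\,\Vert\Delta f\Vert\,\Err(f,P)+13\delta.
\end{equation}

\textit{Step 4 (complete the square).} Since $\chi\leq\chi\circ\Phi+3\delta$, \eqref{eq:push} gives
$$
\int\chi\vert V\circ\Phi\vert^2\leq\int_B(\chi\vert V\vert^2)\circ\Phi+3\delta\leq\int\chi\vert V\vert^2+8\delta.
$$
Combine this with \eqref{eq:corr} and the identity
$$
\vert V-V\circ\Phi\vert^2=2\langle V,V-V\circ\Phi\rangle+\vert V\circ\Phi\vert^2-\vert V\vert^2.
$$
The result is $\int\chi\vert V-V\circ\Phi\vert^2\leq6\Vert\Delta f\Vert\Err(f,P)+34\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Let $N=n+1$. Write $\overline\nabla$ for the ambient gradient and $\Pi_x=I-xx^\top$.

\textit{Step 1 (four orthonormal systems).} Split $\R^N$ into two orthogonal subspaces, each of dimension at least $N/3$. Apply Kashin's theorem (Appendix~\ref{app:kashin}) in each, obtaining orthonormal systems $\mathcal{B}_1,\dots,\mathcal{B}_4$. Put $a=c_K/\sqrt6$.

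A unit vector $u$ has a component of length at least $1/\sqrt2$ in one of the subspaces. So for some $j=j(u)$, the numbers $t_b=\sqrt N\vert\langle b,u\rangle\vert$, $b\in\mathcal{B}_j$, satisfy
$$
\sum_bt_b\geq aN,\qquad\sum_bt_b^2\leq N.
$$
Terms with $t_b<a/4$ contribute at most $aN/4$ to the first sum, and so do terms with $t_b>4/a$. By Cauchy--Schwarz,
\begin{equation}\label{eq:spread}
\#\{b\in\mathcal{B}_j:a/4\leq t_b\leq4/a\}\geq a^2N/4.
\end{equation}

\textit{Step 2 (the response).} Fix the absolute constants
$$
\beta=\frac{a^2}{500},\quad\theta=\frac{a\beta}{8},\quad c_2=\frac{a^2\beta^2\theta}{60},\quad\zeta=\frac{c_2}{12},\quad c_3=\frac{c_2\zeta^4}{2},\quad c_1=\frac{c_3\zeta^8}{4}.
$$
For $j=1,\dots,4$ put $s_j=\zeta^{2j}s_0$ and $k_j=\theta\sqrt N/s_j$. Since $s_0\leq c_1\leq\theta$, we have $k_j\geq\sqrt N$. Define
$$
F_j(x)=\frac{1}{k_j\sqrt N}\sum_{b\in\mathcal{B}_j}\sin(k_j\langle b,x\rangle),\qquad F=\sum_{j=1}^4\zeta^jF_j,\qquad f=F\vert_{S^n}.
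$$
Then $\vert\overline\nabla F_j\vert\leq1$, and $\overline\nabla F_j$ has Lipschitz constant at most $k_j/\sqrt N\leq1/s_j$. In particular $\vert\overline\nabla F\vert\leq1$, so $f$ is $1$-Lipschitz.

By \eqref{eq:zonal}, the spherical Laplacian of the term of $F_j$ indexed by $b$ has norm at most $(k_j+n/\sqrt N)/\sqrt N\leq2k_j/\sqrt N$. It is an odd function of $\langle b,x\rangle$. Reflection in $b^\perp$ shows that the terms belonging to one system are orthogonal in $L^2(\mu)$. Hence $\Vert\Delta F_j\Vert\leq2k_j$ and
$$
\Vert\Delta f\Vert\leq2k_4\leq C_1\sqrt n/s_0.
$$

\textit{Step 3 (the good set).} Call a pair $(j,b)$ with $b\in\mathcal{B}_j$ \textit{bad at} $x$ if
$$
\vert\sin(k_j\langle b,x\rangle)\vert<\beta\qquad\text{or}\qquad\vert\langle b,x\rangle\vert<\beta/\sqrt N.
$$
The density $q$ of $\langle b,x\rangle$ is unimodal and at most $\sqrt N$. Counting lattice points in its superlevel intervals gives
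$$
\sum_{l\in\mathbb{Z}}q(t+l\pi/k_j)\leq k_j/\pi+\sqrt N\qquad\text{for all }t.
$$
The first condition confines $\langle b,x\rangle$ to intervals of length at most $\pi\beta/k_j$ spaced $\pi/k_j$ apart. Its probability is thus at most $(1+\pi)\beta$. The second has probability at most $2\beta$.

There are $2N$ pairs, so the expected number of bad pairs is at most $14\beta N$. Let $\mathcal{G}$ be the set where at most $a^2N/8$ pairs are bad. Markov's inequality gives $\mu(\mathcal{G})\geq1-112\beta/a^2\geq3/4$.

\textit{Step 4 (one component changes).} Fix $x\in\mathcal{G}$ and a unit $u\in T_xS^n$. Let $j=j(u)$, $y=x-s_ju$, and $w=\overline\nabla F_j(x)-\overline\nabla F_j(y)$.

At least $a^2N/8$ of the vectors counted in \eqref{eq:spread} are not bad. For each of them, the phase $k_j\langle b,\cdot\rangle$ changes from $x$ to $y$ by $\theta t_b\in[\theta a/4,\beta/2]$ in absolute value. Over that interval the sine keeps its sign and has magnitude at least $\beta/2$. The cosine therefore changes by at least $a\beta\theta/8$, and
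$$
\vert w\vert\geq\frac{a}{\sqrt8}\cdot\frac{a\beta\theta}{8}.
$$

The vector $w$ lies in the span of $\mathcal{B}_j$. The orthogonal complement is spanned by another of the four systems, which has at least $N/3-N/8\geq N/5$ vectors that are not bad. So the component of $x$ in that complement has length at least $\beta/\sqrt5$. It follows that $\langle w,x\rangle^2\leq(1-\beta^2/5)\vert w\vert^2$, and hence
$$
\vert\Pi_xw\vert\geq\beta\vert w\vert/\sqrt5\geq c_2.
$$

\textit{Step 5 (the other components cannot cancel it).} Consider the change of $\zeta^i\overline\nabla F_i$ between $x$ and $y$. For $i>j$ it is at most $2\zeta^i\leq2\zeta^{j+1}$. For $i<j$ it is at most $\zeta^is_j/s_i=\zeta^{2j-i}\leq\zeta^{j+1}$. Consequently
$$
\big\vert\Pi_x\big(\overline\nabla F(x)-\overline\nabla F(y)\big)\big\vert\geq c_2\zeta^j-6\zeta^{j+1}\geq c_3.
$$

Finally, let $z=\cos(s_j)\,x-\sin(s_j)\,u$. Then $\vert z-y\vert\leq s_0^2$, and $\Pi_x-\Pi_z$ has operator norm at most $s_0$. The field $\overline\nabla F$ has length at most $1$ and Lipschitz constant at most $1/s_4=\zeta^{-8}/s_0$. Since $\nabla f(x)=\Pi_x\overline\nabla F(x)$ at every point of the sphere,
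$$
\vert\nabla f(x)-\nabla f(z)\vert\geq c_3-2\zeta^{-8}s_0\geq c_3/2\geq c_1.
$$
This is the required bound.
\end{proof}

\end{document}
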